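\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\DAN}{\mathrm{DAN}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathrm{P}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cond}[prop]{Condition}
\numberwithin{equation}{section}

\title{Necessary and sufficient conditions for the null asymptotics of change-point tests based on probability weighted moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

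\begin{document}
\maketitle

\begin{abstract}
Kojadinovic and Naveau proposed tests for a change in the distribution of independent block maxima, based on ordinary or on generalized probability weighted moments. They obtained the limiting null distribution of the first family of statistics under a moment of order larger than two, and conjectured that of the second. For both families, we show that the limit holds if and only if an explicitly weighted observation has a finite variance, and that the approximate p-values are asymptotically uniform if and only if this weighted observation is in the domain of attraction of the normal law. When the variance is infinite, a nondegeneracy condition is used. It always holds for the shape statistics, and it holds for all the statistics when the data are generalized extreme value distributed. For such data, the conjecture is true exactly when the shape parameter satisfies $\xi<3/2$, and the p-values of the two families are valid exactly when $\xi\le 1/2$ and $\xi\le 3/2$, respectively.
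\end{abstract}

\section{Introduction}

Annual or seasonal maxima of environmental series are usually described by the generalized extreme value (GEV) distribution, whose quantile function is $\mu+\sigma\varphi_\xi$, where
\[
\varphi_\xi(u)=\frac{(-\log u)^{-\xi}-1}{\xi},\qquad u\in(0,1),
\]
and $\varphi_0$ is defined by continuity. Fitting the location $\mu\in\R$, the scale $\sigma>0$ and the shape $\xi\in\R$ to independent block maxima $X_1,\dots,X_n$ presupposes
\begin{equation}\label{eq:H0}
H_0:\ X_1,\dots,X_n\text{ have a common cumulative distribution function (c.d.f.) }F .
\end{equation}

To test $H_0$ without assuming that $F$ is a GEV, \citet{KN17} introduced \emph{cumulative sum} (CUSUM) statistics that compare parameter estimates before and after each candidate change point. The estimates come either from the \emph{probability weighted moments} (PWM) of \citet{HWW85} or from the \emph{generalized} PWM (GPWM) of \citet{DGNR08}, which are meant for heavier tails. The main result of \citet[Proposition~2.3]{KN17} is the limiting null distribution of the PWM statistics, under a condition equivalent to $\Ex(|X_1|^{2+\delta})<\infty$ for some $\delta>0$. The analogue for the GPWM statistics is conjectured in their Section~3.

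This work determines when these limits hold. The answer depends on the single random variable $Z=X_1w\{F(X_1)\}$, where $w=1$ for the PWM and $w(u)=u|\log u|(1+|\log u|)$ for the GPWM. If $\Ex(Z^2)<\infty$, all the statistics have the announced limit, which proves the conjecture for a class of distributions that need not have a mean. Under a nondegeneracy condition that is automatic for the shape statistics and for GEV data, the statistics are not even tight when $\Ex(Z^2)=\infty$. Under the same condition, the studentized statistics used in practice converge to the Kolmogorov distribution if and only if $Z$ is in the domain of attraction of the normal law. Outside of that domain, a GPWM test of nominal level $\alpha$ rejects $H_0$, along a subsequence, with probability at least $c/\log(2/\alpha)$.

Conditions of this type are familiar for a single linear statistic. \citet{MS92} showed that they characterize the asymptotic normality of $L$-statistics with regularly varying weights, and \citet{GGM97} did so for Student's statistic. Recently, \citet{BK26} found exact conditions for the weak convergence of the integrated quantile process, in which the tail threshold $\xi=3/2$ also appears. Invariance principles for $L$-statistics go back at least to \citet{Sen78}, so that, in view of \citet{DGNR08}, a positive answer to the conjecture for the GEV with $\xi<3/2$ was to be expected. In change-point analysis, \citet{CSW08} proved that the normal domain of attraction is sufficient for the studentized CUSUM of the mean and for $U$-type processes with bivariate kernels, and \citet{ABH08} treated the CUSUM of the mean in stable domains of attraction. Other work on PWM concerns estimation with a growing block size \citep{FdH15,BZ23}. The necessity results cited above do not apply to our problem, in which only the law of the maximum of a nonlinear, randomly normalized process is assumed to converge. We are not aware of such a converse in the literature, even for the CUSUM of the mean.

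Section~\ref{sec:methods} recalls the two methods and the test statistics, and states the results. Section~\ref{sec:gev} specializes them to GEV data. The proofs are given in the appendices, two of which may be useful elsewhere: Appendix~\ref{app:lin} linearizes sequential PWM and GPWM estimators without second moments, and Appendix~\ref{app:cusum} contains the converse for the CUSUM of the mean.

\section{The PWM and GPWM methods and related statistics}\label{sec:methods}

We treat the two methods in a common notation. In particular, the letter $g$ is also used for the functions denoted by $h$ in the GPWM part of \citet{KN17}.

\subsection{Estimation of the GEV using PWM and GPWM}

For $u\in(0,1]$, write $t=-\log u$. Each method is described by three weight functions $\bm\nu=(\nu_1,\nu_2,\nu_3)$, an envelope $w$, an upper bound $\xi^*$ for the shape, and two linear forms $L_1,L_2$ on $\R^3$:
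\[
\begin{array}{l|ccccc}
 & \bm\nu(u) & w(u) & \xi^* & L_1(\bm x) & L_2(\bm x)\\ \hline
\text{PWM} & (1,\,u,\,u^2) & 1 & 1 & 2x_2-x_1 & 3x_3-2x_2\\
\text{GPWM} & (ut,\,ut^2,\,u^2t) & ut(1+t) & 2 & 5(x_1-x_2) & 9x_3-4x_1
\end{array}
\]
In both cases, $0\le\nu_i\le w$. Let
\[
\bm\beta=\Ex[X_1\bm\nu\{F(X_1)\}],\qquad Z=X_1w\{F(X_1)\},\qquad \DD=\{\bm x\in\R^3:0<L_2(\bm x)<L_1(\bm x)\}.
\]
The set $\DD$ is open and convex. Our basic assumption says only that $H_0$ in~\eqref{eq:H0} holds with a continuous $F$ and that $\bm\beta$ exists.

\begin{cond}\label{cond:basic}
The random variables $X_1,X_2,\dots$ are independent with a common continuous c.d.f.\ $F$, and $\Ex(|Z|)<\infty$.
\end{cond}

The next result is proved in Appendix~\ref{app:param}. Its PWM case is essentially in \citet{HWW85} and \citet[Proposition~2.1]{KN17}.

\begin{prop}\label{prop:param}
The map $(\mu,\sigma,\xi)\mapsto\int_0^1(\mu+\sigma\varphi_\xi)\bm\nu$ is a diffeomorphism from $\R\times(0,\infty)\times(-\infty,\xi^*)$ onto $\DD$. Under Condition~\ref{cond:basic}, $\bm\beta\in\DD$.
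\end{prop}

The components of the inverse map are denoted by $g_\mu$, $g_\sigma$ and $g_\xi$, and $g$ stands for any one of them.

\subsection{Test statistics}

Fix $\gamma\in(-1,0]$; the values used in practice are $-0.35$ and $0$. Consider a subsample $X_k,\dots,X_l$ of size $m=l-k+1$, with order statistics $X_{(1)}<\dots<X_{(m)}$. The vector $\bm\beta$ is estimated by
\[
\hat{\bm\beta}_{k:l}=\frac1m\sum_{j=1}^mX_{(j)}\,\bm\nu\Big(\frac{j+\gamma}{m}\Big)
\]
or, in the PWM case and for $m\ge3$, by the unbiased estimator
\[
\hat{\bm b}_{k:l}=\frac1m\sum_{j=1}^mX_{(j)}\Big(1,\ \frac{j-1}{m-1},\ \frac{(j-1)(j-2)}{(m-1)(m-2)}\Big),
\]
which lies in $\DD$ almost surely \citep[Appendix~B]{HWW85}. The statistics of \citet{KN17} are
\begin{align*}
S_{g,n}&=\max_{1\le k\le n-1}\frac{k(n-k)}{n^{3/2}}\,\1(\hat{\bm\beta}_{1:k}\in\DD,\hat{\bm\beta}_{k+1:n}\in\DD)\,\big|g(\hat{\bm\beta}_{1:k})-g(\hat{\bm\beta}_{k+1:n})\big|,\\
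T_{g,n}&=\max_{3\le k\le n-3}\frac{k(n-k)}{n^{3/2}}\,\big|g(\hat{\bm b}_{1:k})-g(\hat{\bm b}_{k+1:n})\big| .
\end{align*}
Statements about $S_{g,n}$ refer to both methods, and statements about $T_{g,n}$ to the PWM method. There are thus nine statistics in all.

\subsection{Limiting null distributions}

Let $Q$ be the left-continuous quantile function of $F$, which is strictly increasing, and let $U_i=F(X_i)$. For a linear combination $\nu$ of $\nu_1,\nu_2,\nu_3$, define
\begin{equation}\label{eq:y}
Y_\nu=y_\nu(U_1),\qquad y_\nu(u)=Q(u)\nu(u)-\int_{1/2}^uQ(v)\nu'(v)\,\dd v .
\end{equation}
In \citet{KN17}, the integral starts at $1$ instead of $1/2$. When it converges, this only adds a constant, but it diverges for the GPWM as soon as $X_1$ has mean $+\infty$. Let
\[
J=\sum_{i=1}^3\partial_ig(\bm\beta)\nu_i,\qquad\sigma_g^2=\Var(Y_J).
\]
When the $Y_{\nu_i}$ are square integrable, $\sigma_g^2=\sum_{i,j}\partial_ig(\bm\beta)\partial_jg(\bm\beta)\Cov(Y_{\nu_i},Y_{\nu_j})$ is the variance appearing in their result and in their conjecture.

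Call an endpoint $e\in\{0,1\}$ \emph{heavy} if $wQ$ is not square integrable near $e$. The following condition requires the statistic to be sensitive, at first order, to each heavy tail. It is void when $\Ex(Z^2)<\infty$.

\begin{cond}\label{cond:nd}
At every heavy endpoint $e$, $\lim_{u\to e}J(u)/w(u)\neq0$.
\end{cond}

This is a very mild restriction, as is shown in Appendix~\ref{app:param}.

\begin{prop}\label{prop:nd}
Assume Condition~\ref{cond:basic}.
\begin{enumerate}[(i)]
\item If $g=g_\xi$, the limits of $J/w$ at $0$ and $1$ are nonzero.
\item If $g\in\{g_\mu,g_\sigma\}$, they are nonzero unless $g_\xi(\bm\beta)$ belongs to a discrete subset of $(-\infty,\xi^*)$ that does not depend on $F$.
\item If $g\in\{g_\mu,g_\sigma\}$ and $g_\xi(\bm\beta)\ge\xi^*/2$, the limit at $1$ is nonzero.
\end{enumerate}
\end{prop}

Let $K$ be the supremum of the absolute value of a Brownian bridge, and let $\leadsto$ denote convergence in distribution. Our first main result is proved in Appendix~\ref{app:main}.

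\begin{prop}[Limiting null distributions of $S_{g,n}$ and $T_{g,n}$]\label{prop:main}
Assume Condition~\ref{cond:basic}.
\begin{enumerate}[(i)]
\item If $\Ex(Z^2)<\infty$, then the $Y_{\nu_i}$ are square integrable, $\sigma_g>0$, $S_{g,n}\leadsto\sigma_gK$ and $S_{g,n}-T_{g,n}=o_\Pr(1)$.
\item If $\Ex(Z^2)=\infty$ and Condition~\ref{cond:nd} holds, then neither $(S_{g,n})$ nor $(T_{g,n})$ is tight.
\end{enumerate}
\end{prop}

For the PWM, the exact condition is therefore $\Ex(X_1^2)<\infty$. For the GPWM, it is
\[
\int_{-\infty}^0x^2F(x)^2\{\log F(x)\}^4\,\dd F(x)+\int_0^\infty x^2\{1-F(x)\}^2\,\dd F(x)<\infty .
\]

\subsection{Validity of the approximate p-values}

Let $\hat U_i=\{\sum_{j=1}^n\1(X_j\le X_i)+\gamma\}/n$. \citet{KN17} estimate $\sigma_g^2$ from the pseudo-observations
\begin{equation}\label{eq:pseudo}
Y_{\nu,i,n}=X_i\nu(\hat U_i)+\frac1n\sum_{j=1}^nX_j\nu'(\hat U_j)\1(X_i\le X_j),\qquad i\in\{1,\dots,n\}.
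\end{equation}
Specifically, $\hat\sigma_{g,n}^2$ is the empirical variance of $\sum_{l=1}^3\partial_lg(\hat{\bm\beta}_{1:n})Y_{\nu_l,i,n}$, $i\in\{1,\dots,n\}$, and $\check\sigma_{g,n}^2$ is defined likewise from $\hat{\bm b}_{1:n}$. We set $\hat\sigma_{g,n}=1$ if $\hat{\bm\beta}_{1:n}\notin\DD$, and use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$. The p-values are obtained by referring $S_{g,n}/\hat\sigma_{g,n}$ and $T_{g,n}/\check\sigma_{g,n}$ to the law of $K$. They are asymptotically uniform exactly when these ratios converge in distribution to $K$.

We write $W\in\DAN$, for the domain of attraction of the normal law, when $x\mapsto\Ex\{W^2\1(|W|\le x)\}$ is slowly varying at infinity. Our second main result is also proved in Appendix~\ref{app:main}.

\begin{prop}[Limiting null distributions of the studentized statistics]\label{prop:stud}
Under Conditions~\ref{cond:basic} and~\ref{cond:nd},
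\[
S_{g,n}/\hat\sigma_{g,n}\leadsto K\quad\Longleftrightarrow\quad Z\in\DAN,
\]
and the same equivalence holds for $T_{g,n}/\check\sigma_{g,n}$. If $\Ex(Z^2)<\infty$, then $\hat\sigma_{g,n}$ and $\check\sigma_{g,n}$ converge in probability to $\sigma_g$.
\end{prop}

For the GPWM, the failure outside of the normal domain of attraction is severe. An extreme observation receives a larger weight in a short subsample than in the whole sample, from which the variance is estimated. This produces a polynomial tail, as we show in Appendix~\ref{app:fail}.

\begin{prop}[Failure of the GPWM tests]\label{prop:fail}
In the GPWM case, assume Conditions~\ref{cond:basic} and~\ref{cond:nd}, and that $Z\notin\DAN$. Then there are a constant $c>0$ and a sequence of sample sizes along which $(S_{g,n})$ is not tight and
\[
\liminf\Pr(S_{g,n}/\hat\sigma_{g,n}>x)\ge c\,x^{-2}\qquad\text{for all }x\ge1 .
\]
\end{prop}

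Recall that
\begin{equation}\label{eq:Ktail}
\exp(-2x^2)\le\Pr(K>x)\le2\exp(-2x^2),\qquad x\ge0 .
\end{equation}
Along this sequence, the test of nominal level $\alpha$ thus has an asymptotic rejection probability of at least $c'/\log(2/\alpha)$, with $c'>0$ independent of $\alpha$.

The proofs of Propositions~\ref{prop:main}--\ref{prop:fail} use only that $g$ is continuously differentiable on $\DD$ and that $\nabla g(\bm\beta)\ne0$. They therefore also apply to smooth numerical approximations of $g_\mu$, $g_\sigma$ and $g_\xi$ with these properties. What we leave open is the behavior of the location and scale statistics when $\Ex(Z^2)=\infty$ and $g_\xi(\bm\beta)$ is one of the exceptional values in Proposition~\ref{prop:nd}~(ii).

\section{Illustration: GEV distributed block maxima}\label{sec:gev}

For GEV data, no exceptional value occurs, and the nine statistics can be classified on the whole range of shapes for which the methods are defined. The proof is at the end of Appendix~\ref{app:main}.

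\begin{prop}\label{prop:gev}
Let $X_1,X_2,\dots$ be i.i.d.\ from a GEV with shape $\xi<\xi^*$, and let $g\in\{g_\mu,g_\sigma,g_\xi\}$. Then the following table holds.
\[
\begin{array}{cc|cc}
\text{PWM}&\text{GPWM}&\text{statistics}&\text{studentized statistics}\\ \hline
\xi<1/2&\xi<3/2&\leadsto\sigma_gK&\leadsto K\\
\xi=1/2&\xi=3/2&\text{not tight}&\leadsto K\\
1/2<\xi<1&3/2<\xi<2&\text{not tight}&\text{do not converge to }K
\end{array}
\]
For the GPWM with $3/2<\xi<2$, the bound of Proposition~\ref{prop:fail} holds along the full sequence of sample sizes.
\end{prop}

The PWM case of the first row is due to \citet{KN17}. In their simulations, with $n\le400$, the GPWM tests became liberal from about $\xi=0.9$ on. Proposition~\ref{prop:gev} suggests that this is a finite-sample effect, since the asymptotic threshold is $3/2$ and is unrelated to the existence of the mean.

\appendix

\section{Proofs of Propositions~\ref{prop:param} and~\ref{prop:nd}}\label{app:param}

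Let $\bm m=\int_0^1\bm\nu$, which is $(1,1/2,1/3)$ for the PWM and $(1/4,1/4,1/9)$ for the GPWM. Let $\bm p(\xi)=\int_0^1\varphi_\xi\bm\nu$, which is real analytic on $(-\infty,\xi^*)$. When two expressions are separated by ``resp.'', the first refers to the PWM and the second to the GPWM.

\begin{proof}[\bf Proof of Proposition~\ref{prop:param}]
The map is $(\mu,\sigma,\xi)\mapsto\mu\bm m+\sigma\bm p(\xi)$, and $L_1(\bm m)=L_2(\bm m)=0$. The substitution $u=\exp(-t)$ gives
\[
L_2\{\bm p(\xi)\}=\Gamma(\xi^*-\xi)\int_{\log2}^{\log3}\exp(\xi y)\,\dd y,
\]
while $L_1\{\bm p(\xi)\}$ equals $\Gamma(1-\xi)\int_0^{\log2}\exp(\xi y)\,\dd y$, resp.\ $5\,\Gamma(2-\xi)2^{\xi-3}$. The logarithmic derivative of the ratio $L_2\{\bm p(\xi)\}/L_1\{\bm p(\xi)\}$ is a number in $(\log2,\log3)$ minus a number not exceeding $\log2$, so it is positive. The ratio tends to $0$ at $-\infty$ and to $1$ at $\xi^*$. Hence the image is $\DD$, and $\xi$, $\sigma$ and $\mu$ are recovered smoothly from $L_2(\bm x)/L_1(\bm x)$, $L_1(\bm x)$ and $x_1$, in this order.

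Next, $L_2(\bm\nu)$ equals $u(3u-2)$, resp.\ $ut(9u-4)$, and $J_0=L_1(\bm\nu)-L_2(\bm\nu)$ equals $(1-u)(3u-1)$, resp.\ $ut\{9(1-u)-5t\}$. Each of these functions has integral zero, is negative on some interval $(0,u_0)$ and is positive on $(u_0,1)$. For the last one, this follows from the concavity of $9\{1-\exp(-t)\}-5t$. Its integral against $Q$ equals its integral against $Q-Q(u_0)$, which is positive. Thus $\bm\beta\in\DD$.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:nd}]
(i) By the previous proof, $J$ is a positive multiple of $L_2(\bm\nu)-\rho L_1(\bm\nu)$, where $\rho=L_2(\bm\beta)/L_1(\bm\beta)\in(0,1)$. After division by $w$, the limits of this function at $0$ and $1$ are $\rho$ and $1-\rho$, resp.\ $5\rho$ and $5(1-\rho)$.

(ii) Let $\xi=g_\xi(\bm\beta)$ and $\dot\varphi_\xi=\partial\varphi_\xi/\partial\xi$. Differentiating $g\{\mu\bm m+\sigma\bm p(\xi)\}$ gives
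\begin{equation}\label{eq:orth}
\Big(\int J,\ \int J\varphi_\xi,\ \int J\dot\varphi_\xi\Big)=
\begin{cases}(1,0,0)&\text{if }g=g_\mu,\\(0,1,0)&\text{if }g=g_\sigma.\end{cases}
\end{equation}
This invertible linear system shows that $\nabla g(\bm\beta)$ is an analytic function of $\xi$ alone. The limit of $J/w$ at $e$ is $\nabla g(\bm\beta)\cdot\bm d_e$, where $\bm d_e=\lim_{u\to e}\bm\nu(u)/w(u)$ is nonzero and not parallel to $\bm m$. It suffices to show that this limit does not vanish for all $\xi$.

Suppose that it does. If $g=g_\sigma$, the gradient is orthogonal to $\bm m$ and $\bm d_e$, so it has a fixed direction $\bm c$, and $\bm c\cdot\bm p'\equiv0$. If $g=g_\mu$, the projections of $\bm p$ and $\bm p'$ on the plane $\bm d_e^\perp$ are both orthogonal to the gradient, and so are collinear. The two coordinates of the projection of $\bm p$ are then analytic functions with zero Wronskian, hence linearly dependent. In both cases, $\int\varphi_\xi\,\bm c\cdot\bm\nu$ is constant in $\xi$ for some $\bm c\ne0$. However, $\bm c\cdot\bm\nu$ has a constant nonzero sign for $t$ larger than some $t_0>1$. Comparing the contributions of $t\le t_0$ and of $t\ge2t_0$ shows that $|\int\varphi_\xi\,\bm c\cdot\bm\nu|\to\infty$ as $\xi\to-\infty$, a contradiction.

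(iii) Suppose that $\xi\in[\xi^*/2,\xi^*)$ and that the limit at $1$ is zero. Then $J=c_-J_-+c_+J_+$, where the nonnegative functions $(J_-,J_+)$ are $((1-u)^2,\,u(1-u))$, resp.\ $(ut(t-1+u),\,ut(1-u))$. Note that $\dot\varphi_\xi(u)=\int_0^{-\log t}y\exp(\xi y)\,\dd y>0$ for $t\ne1$.

Let $g=g_\mu$. Direct integration gives
\begin{align*}
\int J_-\varphi_{\xi^*}&=\log\tfrac43-\tfrac13<0,&&\text{resp.}\quad\tfrac12\big(\tfrac7{18}-\log\tfrac32\big)<0,\\
\int J_+\varphi_{\xi^*/2}&=2\sqrt\pi\,(2^{-1/2}-3^{-1/2})-\tfrac13>0,&&\text{resp.}\quad\tfrac1{36}>0 .
\end{align*}
By monotonicity in $\xi$, $\int J_-\varphi_\xi<0<\int J_+\varphi_\xi$. The equation $\int J\varphi_\xi=0$ then forces $c_-$ and $c_+$ to have the same sign. Hence $\int J\dot\varphi_\xi\neq0$, contradicting~\eqref{eq:orth}.

Let $g=g_\sigma$. Since $\int J=0$, $J$ is a nonzero multiple of $J_0$. By integration by parts,
\[
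f(\xi)=\int J_0\varphi_\xi=\int_0^1\Big(\int_u^1J_0\Big)t^{-\xi-1}\frac{\dd u}u,
\]
which is convex in $\xi$ because $\int_u^1J_0\ge0$. Moreover, $f(0)<f(\xi^*/2)$, as this reads $\log\frac43<2\sqrt\pi(2\sqrt2-1-\sqrt3)$, resp.\ $\frac58-\log\frac32<\frac14$. Thus $f'>0$ on $[\xi^*/2,\xi^*)$, again contradicting~\eqref{eq:orth}.
\end{proof}

\section{Linearization of sequential PWM and GPWM processes}\label{app:lin}

Condition~\ref{cond:basic} is assumed in this appendix. From now on, $c$ and $C$ are positive constants that may change from line to line. Let $\bar u=\min(u,1-u)$, let $\ell=1$ for the PWM and $\ell(u)=(1-\log u)^2$ for the GPWM, and put
\[
z=w|Q|,\qquad G=\ell|Q|,\qquad I_n(\delta)=\{u\in(0,1):\bar u\ge\delta/n\}.
\]
Then $|Z|=z(U_1)$, and all of $U_1,\dots,U_n$ lie in $I_n(\delta)$ with probability at least $1-2\delta$.

For $\nu\in\{\nu_1,\nu_2,\nu_3,w\}$, we have
\begin{equation}\label{eq:deriv}
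|\nu'(u)|\le C\ell(u),\qquad|\nu''(u)|\le C\ell(u)/u,\qquad\bar u\,\ell(u)\le Cw(u),
\end{equation}
and, for all $u\in(0,1)$ and $v\in(0,1]$,
\begin{equation}\label{eq:taylor}
|\nu(v)-\nu(u)|\le C\ell(u)|v-u|,\qquad|\nu(v)-\nu(u)-\nu'(u)(v-u)|\le C\ell(u)\frac{(v-u)^2}u .
\end{equation}
For $v\ge u/2$, this is Taylor's formula. For $v<u/2$, use $\int_0^u\ell\le Cu\ell(u)$ and $u\le2|v-u|$. We also record that, if $Q$ is unbounded at the endpoint $e$ and $u$ is close enough to $e$, the monotonicity of $Q$ gives
\begin{equation}\label{eq:doubling}
z(v)\ge c\,z(u)\quad\text{for all $v$ between $u$ and $e$ such that }\bar v\ge\bar u/2 .
\end{equation}

Let $\chi(u,v)=\1(u\le v)-\1(1/2\le v)$, so that $\int_0^1|\chi(u,v)|\,\dd u=\bar v$ and $y_\nu(u)=Q(u)\nu(u)+\int_0^1Q(v)\nu'(v)\chi(u,v)\,\dd v$. As $\int\bar vG(v)\,\dd v\le C\int z<\infty$, Fubini's theorem shows that $\Ex(|Y_\nu|)<\infty$ and, with $\beta_\nu=\int Q\nu$,
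\begin{equation}\label{eq:ycent}
y_\nu(u)-\Ex(Y_\nu)=Q(u)\nu(u)-\beta_\nu+\int_0^1Q(v)\nu'(v)\{\1(u\le v)-v\}\,\dd v .
\end{equation}

\begin{cond}\label{cond:a}
The function $a:(0,\infty)\to(0,\infty)$ is nondecreasing and regularly varying at infinity with index $1/2$, and $\bar uG(u)=o\{a(1/\bar u)\}$ as $\bar u\to0$.
\end{cond}

Write $a_n=a(n)$. The function $v\mapsto a(1/v)/v$ is regularly varying at $0$ with index $-3/2$. Under Condition~\ref{cond:a}, Karamata's theorem therefore gives, for each fixed $\delta>0$,
\begin{gather}
\int_{I_n(\delta)}G=o(a_n),\qquad\int_{I_n(\delta)}\bar uG(u)^2\,\dd u=o(a_n^2),\label{eq:kar1}\\
\sqrt n\int_{\bar u<1/n}G(u)^{1/2}\,\dd u=o(a_n^{1/2}),\qquad n\int_{\bar u<1/n}\bar uG(u)\,\dd u=o(a_n).\label{eq:kar2}
\end{gather}

The next proof starts from the usual expansion of the weights around $\nu(U_i)$, as in \citet[Appendix~C]{KN17}. The remainder need not be integrable, so we estimate its moment of order $1/2$ on dyadic blocks.

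\begin{prop}\label{prop:lin}
Assume Condition~\ref{cond:a}, let $\bm Y_i=(y_{\nu_1},y_{\nu_2},y_{\nu_3})(U_i)$, and set
\[
\bm R_k=k(\hat{\bm\beta}_{1:k}-\bm\beta)-\sum_{i=1}^k\{\bm Y_i-\Ex(\bm Y_1)\}.
\]
Then $\max_{k\le n}|\bm R_k|=o_\Pr(a_n)$, and $\hat{\bm\beta}_{1:k}\to\bm\beta$ almost surely. In the PWM case, the same holds for $\hat{\bm b}_{1:k}$, $k\ge3$.
\end{prop}

\begin{proof}
Fix $\nu\in\{\nu_1,\nu_2,\nu_3\}$, let $R_k$ be the corresponding component of $\bm R_k$, and let $\hat U_{i,k}$ be $\hat U_i$ computed from $X_1,\dots,X_k$. By~\eqref{eq:ycent},
\[
R_k=\sum_{i=1}^kX_i\{\nu(\hat U_{i,k})-\nu(U_i)\}-\sum_{j=1}^k\int_0^1Q(v)\nu'(v)\{\1(U_j\le v)-v\}\,\dd v .
\]
Let $m$ be a power of two and $\rho_m=\max_{m/2<k\le m}|R_k|$. We shall show that $\Ex(\rho_m^{1/2})$ is finite and that
\begin{equation}\label{eq:block}
\Ex(\rho_m^{1/2})=o(a_m^{1/2}).
\end{equation}
We have $k(\hat U_{i,k}-U_i)=N_{i,k}+1+\gamma-U_i$, where $N_{i,k}=\sum_{j\le k,\,j\ne i}\{\1(U_j\le U_i)-U_i\}$. Let $M_i=1+\max_{k\le m}|N_{i,k}|$. Then $|\hat U_{i,k}-U_i|\le2M_i/m$ for $m/2<k\le m$, and Doob's inequality gives $\Ex(M_i^2\mid U_i)\le C(1+m\bar U_i)$.

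Let $I=I_m(1)$. Write $R_k=R_k'+R_k''$, where $R_k'$ collects the terms of the first sum with $U_i\in I$ and the integrals over $I$. All maxima below are over $m/2<k\le m$. By~\eqref{eq:taylor},
\[
\max_k|R_k''|\le\frac Cm\sum_{i=1}^m\1(U_i\notin I)G(U_i)M_i+C\sum_{j=1}^m\int_{I^c}G(v)|\1(U_j\le v)-v|\,\dd v .
\]
By subadditivity, the square root of the first term has expectation at most $C\sqrt m\int_{I^c}G^{1/2}$. The second term has expectation at most $Cm\int_{I^c}\bar vG(v)\,\dd v$. Hence $\Ex(\max_k|R_k''|^{1/2})=o(a_m^{1/2})$ by~\eqref{eq:kar2}.

For $R_k'$, let $f=Q\nu'\1_I$ and
\[
\phi(u)=\int f(v)\{\1(u\le v)-v\}\,\dd v,\qquad H(v,u)=f(v)\{\1(u\le v)-v\}-\phi(u).
\]
By the second inequality in~\eqref{eq:taylor},
\begin{multline*}
|R_k'|\le\frac2m\Big|\sum_{i,j\le k,\ i\ne j}H(U_i,U_j)\Big|+\frac2m\sum_{i=1}^m\{|\phi(U_i)|+|f(U_i)|\}\\
+\frac C{m^2}\sum_{i=1}^m\1(U_i\in I)\frac{G(U_i)M_i^2}{U_i}.
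\end{multline*}
The last two terms do not depend on $k$, and have expectation at most $C\int_IG$ since $1+m\bar u\le2mu$ on $I$. The kernel $H$ has mean zero in each argument, so the double sum is a martingale in $k$ whose variance is at most $Cm^2\int_I\bar vG(v)^2\,\dd v$. Doob's inequality and~\eqref{eq:kar1} yield $\Ex(\max_k|R_k'|)=o(a_m)$. This proves~\eqref{eq:block}.

Since $a_{2m}/a_m\to\sqrt2$, summing~\eqref{eq:block} over the powers of two smaller than $2n$ gives $\Ex(\max_{k\le n}|R_k|^{1/2})=o(a_n^{1/2})$. Also, $\Ex\{(\rho_m/m)^{1/2}\}$ is summable over the powers of two, so $R_k/k\to0$ almost surely. The strong law of large numbers for the $\bm Y_i$ then gives the consistency.

Finally, the weights defining $\hat{\bm b}_{1:k}$ and $\hat{\bm\beta}_{1:k}$ differ by at most $C/k$. Hence $k|\hat{\bm b}_{1:k}-\hat{\bm\beta}_{1:k}|\le Ck^{-1}\sum_{i\le k}|X_i|$, which is almost surely bounded in the PWM case.
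\end{proof}

For a sample $W_1,\dots,W_n$ with average $W_\bullet$, define
\[
V_n(W)=\Big\{\sum_{i=1}^n(W_i-W_\bullet)^2\Big\}^{1/2},\qquad\CC_n(W)=\max_{k\le n}\Big|\sum_{i=1}^k(W_i-W_\bullet)\Big| .
\]
Then $V_n$ is a seminorm that vanishes on constants and is bounded by the Euclidean norm. As arguments of $V_n$ and $\CC_n$, $Y_\nu$ and $\hat Y_\nu$ stand for the samples $(y_\nu(U_i))_{i\le n}$ and $(Y_{\nu,i,n})_{i\le n}$.

\begin{prop}\label{prop:pseudo}
Let $\nu\in\{\nu_1,\nu_2,\nu_3\}$.
\begin{enumerate}[(i)]
\item Under Condition~\ref{cond:a}, $V_n(\hat Y_\nu-Y_\nu)=o_\Pr(a_n)$.
\item Without Condition~\ref{cond:a}, $\hat{\bm\beta}_{1:n}\to\bm\beta$ in probability, and $V_n(\hat Y_\nu)^2\le C\sum_{i=1}^nX_i^2w(\hat U_i)^2$ for every sample without ties.
\end{enumerate}
\end{prop}

\begin{proof}
Let $\delta\in(0,1)$ and $I=I_n(\delta)$. Constants may depend on $\delta$, except in the last paragraph. On $\{U_i\in I\}$, we have
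\begin{equation}\label{eq:rankvar}
\Ex\{(\hat U_i-U_i)^2\mid U_i\}\le C\bar U_i/n .
\end{equation}

(i) Let $H_n$ be the empirical c.d.f.\ of $U_1,\dots,U_n$. The variables $\sup_vH_n(v)/v$, $\sup_v\{1-H_n(v)\}/(1-v)$ and $\max_iU_i/H_n(U_i)$ are $O_\Pr(1)$ \citep[Chapter~10]{SW86}. Hence, uniformly in $n$, the event on which
\[
U_i\in I\ \text{ and }\ \hat U_i\ge\delta U_i\ \text{ for all }i,\qquad\sum_{i=1}^n\chi(U_i,v)^2\le n\bar v/\delta\ \text{ for all }v
\]
has probability arbitrarily close to one if $\delta$ is small. We work on this event, with $f=Q\nu'\1_I$. Replacing $\1(X_i\le X_j)$ by $\chi(U_i,U_j)$ in~\eqref{eq:pseudo} shifts all the pseudo-observations by the same amount. After this shift, $Y_{\nu,i,n}-y_\nu(U_i)=A_i+B_i+D_i$, where
\begin{gather*}
A_i=X_i\{\nu(\hat U_i)-\nu(U_i)\},\qquad B_i=\frac1n\sum_{j=1}^nX_j\{\nu'(\hat U_j)-\nu'(U_j)\}\chi(U_i,U_j),\\
D_i=\frac1n\sum_{j=1}^n\Big\{f(U_j)\chi(U_i,U_j)-\int f(v)\chi(U_i,v)\,\dd v\Big\}.
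\end{gather*}
Here we used that $\chi(u,v)=0$ when $u\in I$ and $v\notin I$. By~\eqref{eq:deriv},~\eqref{eq:taylor} and the triangle inequality in $\R^n$,
\begin{align*}
\sum_iA_i^2&\le C\sum_i\1(U_i\in I)G(U_i)^2(\hat U_i-U_i)^2,\\
\Big(\sum_iB_i^2\Big)^{1/2}&\le\frac Cn\sum_j\1(U_j\in I)G(U_j)\frac{|\hat U_j-U_j|}{U_j}(n\bar U_j)^{1/2}.
\end{align*}
By~\eqref{eq:rankvar}, the right-hand sides have expectations at most $C\int_I\bar vG(v)^2\,\dd v$ and $C\int_IG$, respectively. Given $U_i$, the terms of $D_i$ with $j\neq i$ are independent and centered. Treating the term $j=i$ separately, we get
\[
\Ex\Big(\sum_iD_i^2\Big)\le C\int(\bar v+1/n)f(v)^2\,\dd v\le C\int_I\bar vG(v)^2\,\dd v .
\]
The claim follows from~\eqref{eq:kar1}.

(ii) When all the $U_i$ lie in $I$, the distance between $\hat{\bm\beta}_{1:n}$ and $n^{-1}\sum_iX_i\bm\nu(U_i)$ is at most $Cn^{-1}\sum_i\1(U_i\in I)G(U_i)|\hat U_i-U_i|$. By~\eqref{eq:rankvar}, this has expectation at most $C\int_Iz(u)(n\bar u)^{-1/2}\,\dd u$, which tends to zero by dominated convergence. The consistency follows from the law of large numbers.

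For the inequality, let $u_j=(j+\gamma)/n$, $b_j=|X_{(j)}|w(u_j)$ and $m=\ip{n/2}$. By~\eqref{eq:deriv}, $n^{-1}|X_{(j)}\nu'(u_j)|\le Cb_j/\min(j,n-j)$ for $1\le j<n$. Subtract $n^{-1}\sum_{j>m}X_{(j)}\nu'(u_j)$ from all the pseudo-observations. The one attached to $X_{(i)}$ is then bounded in absolute value by
\[
b_i+C\sum_{j=i}^m\frac{b_j}j\quad\text{if }i\le m,\qquad b_i+C\sum_{j=m+1}^{i-1}\frac{b_j}{n-j}\quad\text{if }i>m .
\]
It remains to apply the dual Hardy inequality $\sum_{i\ge1}(\sum_{j\ge i}x_j/j)^2\le4\sum_{j\ge1}x_j^2$ to each half of the sample.
\end{proof}

\section{Weak convergence of the studentized CUSUM of the mean}\label{app:cusum}

We use the following classical facts. Let $W_1,W_2,\dots$ be i.i.d.\ copies of a random variable $W$ that is not almost surely zero. By \citet{OB80},
\begin{equation}\label{eq:obrien}
W\in\DAN\quad\Longleftrightarrow\quad\max_{i\le n}W_i^2\Big/\sum_{i=1}^nW_i^2=o_\Pr(1).
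\end{equation}
In that case \citep[Sections~VII.7 and~XVII.5]{Fel71}, there is a nondecreasing \emph{norming function} $a$, regularly varying with index $1/2$, such that, for all $\eps>0$,
\begin{equation}\label{eq:norming}
a_n^{-2}\sum_{i=1}^nW_i^2=1+o_\Pr(1),\qquad\lim_{x\to\infty}x\Pr\{|W|>\eps a(x)\}=0 .
\end{equation}

The converse below rests on an exponential moment bound that has the same order in $\lambda$ as $\Ex\{\exp(\lambda K)\}$, including the polynomial factor.

\begin{prop}\label{prop:mgf}
Let $U_1',\dots,U_n'$ be independent standard uniform variables, let $\sum_ic_i^2=1$ and $\tau=\max_i|c_i|$, and put $\W(s)=\sum_ic_i\{\1(U_i'\le s)-s\}$, $s\in[0,1]$. There is an absolute constant $C$ such that, for all $\lambda\ge0$,
\[
\Ex\{\exp(\lambda\|\W\|_\infty)\}\le C(1+\lambda)\exp(\lambda^2/8)\,\psi_\lambda(\tau),\qquad\psi_\lambda(\tau)=\min\{1,\exp(\lambda-\lambda^2\tau^2/8)\}.
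\]
\end{prop}

\begin{proof}
We first prove the bound without $\psi_\lambda$, and may assume $\lambda\ge1$. The inequality of \citet{KS98}, proved in \citet{BK13}, states that
\[
\log\Ex\big(\exp[\theta\{\1(U_1'\le s)-s\}]\big)\le\frac{(1-2s)\theta^2}{4\log\{(1-s)/s\}},\qquad\theta\in\R,
\]
with the value $\theta^2/8$ at $s=1/2$. Let $y=1-2s\in[0,1)$. Since $\log\{(1+y)/(1-y)\}\ge2y(1+y^2/3)$, we obtain
\[
\Ex[\exp\{\theta|\W(s)|\}]\le2\exp\{\theta^2(1-y^2/4)/8\}.
\]
Let $N=\lceil\lambda^2\rceil$ and $s_j=j/(2N)$, $0\le j\le N$. The process $\W(s)/(1-s)$ is a martingale. Apply Doob's $L^2$ inequality to the submartingale $\exp[\lambda(1-s_{j-1})|\W(s)|/\{2(1-s)\}]$. With $\lambda_j=\lambda(1-s_{j-1})/(1-s_j)\le\lambda+1/\lambda$, this gives
\[
\Ex\Big[\sup_{s_{j-1}\le s\le s_j}\exp\{\lambda|\W(s)|\}\Big]\le4\,\Ex[\exp\{\lambda_j|\W(s_j)|\}]\le C\exp\Big\{\frac{\lambda^2}8-\frac{\lambda^2(N-j)^2}{32N^2}\Big\}.
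\]
The sum over $j$ is at most $C(1+N/\lambda)\exp(\lambda^2/8)\le C\lambda\exp(\lambda^2/8)$. The interval $[1/2,1]$ is handled by replacing $U_i'$ with $1-U_i'$.

Now remove a term with $|c_i|=\tau$. This changes $\|\W\|_\infty$ by at most one, and the squares of the remaining coefficients sum to $1-\tau^2$. The bound just proved, applied with $\lambda(1-\tau^2)^{1/2}$, yields the factor $\exp(\lambda-\lambda^2\tau^2/8)$.
\end{proof}

In the next result, the sufficiency of $W\in\DAN$ is known \citep[see][]{CSW08}.

\begin{prop}\label{prop:cusum}
Let $W$ be integrable and nondegenerate, and let $K_n=\CC_n(W)/V_n(W)$. Then $K_n=O_\Pr(1)$ and $\liminf_n\Pr(K_n>1/4)>0$. Moreover, $K_n\leadsto K$ if and only if $W\in\DAN$.
\end{prop}

\begin{proof}
The event $\{V_n(W)=0\}$, on which $K_n=0$, has vanishing probability and will be ignored. Let $c_i=(W_i-W_\bullet)/V_n(W)$ and $\tau_n=\max_i|c_i|$, and build $\W$ from uniform variables independent of the data. As $\sum_ic_i=0$, the process $\W$ runs through the partial sums of the $c_i$ taken in a uniformly random order. By exchangeability, $(K_n,\tau_n)$ has the same law as $(\|\W\|_\infty,\tau_n)$. Proposition~\ref{prop:mgf} thus bounds all the exponential moments of $K_n$ uniformly in $n$. Since $\W(1/2)$ has conditional variance $1/4$, the lower bound follows from the Paley--Zygmund inequality.

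Next, $\tau_n=o_\Pr(1)$ if and only if $W\in\DAN$. Indeed, both statements hold if $\Ex(W^2)<\infty$. Otherwise, $nW_\bullet^2=o(\sum_iW_i^2)$ almost surely, and~\eqref{eq:obrien} applies.

We recall \citet[Theorem~24.1]{Bil68}: for arrays of constants with $\sum_ic_i=0$, $\sum_ic_i^2=1$ and $\max_i|c_i|\to0$, the partial-sum process of a random permutation converges weakly to a Brownian bridge. Hence, for any $\delta_n\to0$, the conditional law of $\|\W\|_\infty$ converges to that of $K$ uniformly on $\{\tau_n\le\delta_n\}$. So do its exponential moments, by Proposition~\ref{prop:mgf}. This proves sufficiency.

Conversely, suppose that $K_n\leadsto K$. Take a subsequence along which $\tau_n\leadsto\tau$, let $p=\Pr(\tau=0)$, and choose $\delta_n\to0$ so slowly that $\Pr(\tau_n\le\delta_n)\to p$. Split $\Ex\{\exp(\lambda K_n)\}$ according to whether $\tau_n\le\delta_n$, and pass to the limit. By uniform integrability and Proposition~\ref{prop:mgf},
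\[
\Ex\{\exp(\lambda K)\}\le p\,\Ex\{\exp(\lambda K)\}+C(1+\lambda)\exp(\lambda^2/8)\,\Ex\{\psi_\lambda(\tau)\1(\tau>0)\}.
\]
By~\eqref{eq:Ktail}, $\Ex\{\exp(\lambda K)\}\ge\lambda\int_0^\infty\exp(\lambda x-2x^2)\,\dd x\ge c\lambda\exp(\lambda^2/8)$. Hence $1-p\le C\,\Ex\{\psi_\lambda(\tau)\1(\tau>0)\}$ for $\lambda\ge1$. The right-hand side tends to zero as $\lambda\to\infty$, by dominated convergence. Thus $p=1$ for every such subsequence, and $\tau_n=o_\Pr(1)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

We exchange an extreme observation in a short initial subsample with an ordinary observation outside of it. This leaves $\hat\sigma_{g,n}$ unchanged but has a large effect on the CUSUM process.

\medskip\noindent\emph{Step 1: the sample sizes.}
Since $Z\notin\DAN$, the function $A(x)=1+\int_{\bar u\ge x}z(u)^2\,\dd u$ tends to infinity as $x\to0$. Suppose that $\bar uz(u)^2=o\{A(\bar u)\}$ as $\bar u\to0$. Then $xA'(x)=o\{A(x)\}$ almost everywhere, so $A$ is slowly varying at $0$. For fixed $\delta$, it follows that $\sup_{I_n(\delta)}z^2=o\{nA(1/n)\}$. The sum $\sum_iz(U_i)^2\1\{U_i\in I_n(\delta)\}$ then has a mean equivalent to $nA(1/n)$ and a variance that is $o\{n^2A(1/n)^2\}$. As $\delta$ is arbitrary,~\eqref{eq:obrien} gives $Z\in\DAN$, a contradiction.

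There are therefore $\kappa>0$, an endpoint $e$ and a sequence of points $u\to e$ such that, with $n=\ip{1/\bar u}$,
\begin{equation}\label{eq:seq}
\frac1{2n}\le\bar u\le\frac1n,\qquad z(u)^2\ge\kappa\,nA(\bar u).
\end{equation}
All limits below are taken along this sequence. Note that $z(u)/\sqrt n\to\infty$. Hence $Q$ is unbounded at $e$, and $e$ is heavy by~\eqref{eq:doubling}.

\medskip\noindent\emph{Step 2: conditioning.}
Let $r=2$ if $e=1$ and $\gamma=0$, in which case the sample maximum has weight zero, and let $r=1$ otherwise. For a set of $r$ indices, consider the event that the corresponding $U_i$ lie between $u$ and $e$ while all the others satisfy $\bar U_i\ge\bar u$. These events are disjoint, and each has probability $\bar u^r(1-2\bar u)^{n-r}\ge cn^{-r}$ for large $n$. Let $\Pr^*$ be the conditional probability given the event attached to $\{1,\dots,r\}$. Under $\Pr^*$, put
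\[
M=\min_{i\le r}|X_i|,\qquad B=w(u)M .
\]
For large $n$, $M\ge|Q(u)|$ and $B\ge z(u)$.

Fix $s\in(0,1/2]$ and let $k=\ip{sn}$. The constants below do not depend on $s$, although the meaning of ``large $n$'' may. Let $\bm X$ be the sample, and let $\bm X'$ be the sample with $X_1$ and $X_n$ exchanged. There are $\binom kr$ index sets contained in $\{1,\dots,k\}$, and $\binom k{r-1}(n-k)\ge\binom kr$ index sets with exactly one element larger than $k$. Thus, for large $n$ and every Borel set $\EE\subset\R^n$ invariant under permutations of the first $k$ and of the last $n-k$ coordinates,
\begin{equation}\label{eq:transfer}
\Pr(\bm X\in\EE)\ge cs^2\max\{\Pr^*(\bm X\in\EE),\Pr^*(\bm X'\in\EE)\}.
\end{equation}
By Proposition~\ref{prop:pseudo}~(ii) and~\eqref{eq:transfer}, the estimators $\hat{\bm\beta}_{1:k}$, $\hat{\bm\beta}_{k+1:n}$ and $\hat{\bm\beta}_{1:n}$, computed from $\bm X$ or from $\bm X'$, converge to $\bm\beta$ in $\Pr^*$-probability.

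\medskip\noindent\emph{Step 3: the variance estimator.}
By Proposition~\ref{prop:pseudo}~(ii), $n\hat\sigma_{g,n}^2\le C\sum_iX_i^2w(\hat U_i)^2$ with $\Pr^*$-probability tending to one. Exactly one of the terms with $i\le r$ is nonzero. For this term, $|X_i|=M$ and $\hat U_i$ is within $1/n$ of $e$, so it is at most $CB^2$.

Let $i>r$. Under $\Pr^*$ and given $U_i=v$, the variable $n\hat U_i$ is a constant in $[0,3]$ plus a binomial variable with parameters $n-r-1$ and $(v-\bar u)/(1-2\bar u)=v+O(1/n)$. Hence $\hat U_i-v$ has second moment at most $C(\bar v/n+n^{-2})\le C\bar v^2$. By~\eqref{eq:deriv} and~\eqref{eq:taylor}, $w(\hat U_i)$ has second moment at most $Cw(v)^2$. The sum over $i>r$ therefore has $\Pr^*$-expectation at most $CnA(\bar u)\le Cz(u)^2$. By Markov's inequality, there is a constant $C_1$ such that, for large $n$,
\begin{equation}\label{eq:varbound}
\Pr^*(\sqrt n\,\hat\sigma_{g,n}\le C_1B)\ge3/4 .
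\end{equation}

\medskip\noindent\emph{Step 4: the effect of the exchange.}
Let $\Delta=n^{-1}k(n-k)\{g(\hat{\bm\beta}_{1:k})-g(\hat{\bm\beta}_{k+1:n})\}$ if both estimators are in $\DD$, and $\Delta=0$ otherwise. Let $\Delta'$ be the same quantity computed from $\bm X'$.

In a sample of size $m$, let one value $x$ vary, and let $N(x)$ count the other values below $x$. Then $\sum_jX_{(j)}\bm\nu\{(j+\gamma)/m\}$ is continuous and piecewise linear in $x$, with slope $\bm\nu[\{N(x)+1+\gamma\}/m]$. By the mean value theorem on the convex set $\DD$, with $\Pr^*$-probability tending to one,
\begin{equation}\label{eq:swap}
\Delta-\Delta'=\Big(1-\frac kn\Big)\int_{X_n}^{X_1}J_1\{p_1(x)\}\,\dd x+\frac kn\int_{X_n}^{X_1}J_2\{p_2(x)\}\,\dd x .
\end{equation}
Here
\[
p_1(x)=\frac{1+\gamma+\sum_{i=2}^k\1(X_i<x)}k,\qquad p_2(x)=\frac{1+\gamma+\sum_{i=k+1}^{n-1}\1(X_i<x)}{n-k},
\]
and $J_1,J_2$ are linear combinations of the $\nu_i$ whose coefficient vectors tend to $\nabla g(\bm\beta)$ in $\Pr^*$-probability.

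By Condition~\ref{cond:nd}, after replacing $g$ by $-g$ if necessary, $J/w$ has a positive limit at $e$. Since $0\le\nu_i\le w$, there is a fixed neighborhood $\mathcal N$ of $e$ on which $w$ is monotone and on which, with $\Pr^*$-probability tending to one, $J_1\ge cw$ and $J_2\ge cw$. Fix $x_0$ such that $F(x_0)\in(0,1)$ is interior to $\mathcal N$. The functions $p_1$ and $p_2$ are monotone, and $p_1(x_0)$ and $p_2(x_0)$ tend to $F(x_0)$ in $\Pr^*$-probability. Hence, with $\Pr^*$-probability tending to one, they take their values in $\mathcal N$ between $x_0$ and $X_1$, and both integrands in~\eqref{eq:swap} are nonnegative there. The integrals between $X_n$ and $x_0$ are $O_{\Pr^*}(1)$.

By the choice of $r$, $|p_1(x)-e|\ge c/k\ge c\bar u/s$ whenever $|x|<M$. As a function of the distance to $e$, $w$ is regularly varying with index one. Thus, for large $n$, $w\{p_1(x)\}\ge c\,w(u)/s$ for all $x$ between $x_0$ and $X_1$ with $|x|<M$. Consequently,
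\[
|\Delta-\Delta'|\ge c\,s^{-1}w(u)(M-|x_0|)-O_{\Pr^*}(1).
\]
Both $M$ and $B$ tend to infinity. There is therefore a constant $c_1>0$ such that $|\Delta-\Delta'|\ge2c_1B/s$ with $\Pr^*$-probability tending to one.

\medskip\noindent\emph{Step 5: conclusion.}
Let $\EE$ be the set of samples for which
\[
|\Delta|\ge c_1s^{-1}\max\{\sqrt n\,\hat\sigma_{g,n}/C_1,\ z(u)\}.
\]
The estimator $\hat\sigma_{g,n}$ is the same for $\bm X$ and $\bm X'$. By~\eqref{eq:varbound} and Step~4, one of $\Pr^*(\bm X\in\EE)$ and $\Pr^*(\bm X'\in\EE)$ is at least $1/3$ for large $n$. Then $\Pr(\bm X\in\EE)\ge cs^2$ by~\eqref{eq:transfer}. Since $S_{g,n}\ge|\Delta|/\sqrt n$ and $z(u)/\sqrt n\to\infty$, the sequence $(S_{g,n})$ is not tight. The choice $s=\min\{1/2,c_1/(2C_1x)\}$ gives the tail bound. \qed

\section{Proofs of Propositions~\ref{prop:main}, \ref{prop:stud} and~\ref{prop:gev}}\label{app:main}

We first compare $Y_J$ with $Z$, and then reduce the test statistics to the CUSUM of the mean of $Y_J$. Write $V_n=V_n(Y_J)$.

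\begin{prop}\label{prop:comp}
Assume Conditions~\ref{cond:basic} and~\ref{cond:nd}, and let $\nu\in\{\nu_1,\nu_2,\nu_3\}$.
\begin{enumerate}[(i)]
\item The variables $Y_J$ and $Y_\nu$ are nondegenerate, and $V_n(Y_\nu)=O_\Pr(V_n)$.
\item If $\Ex(Z^2)<\infty$, then $\Ex(Y_\nu^2)<\infty$. If $\Ex(Z^2)=\infty$, then $\Ex(Y_J^2)=\infty$.
\item If $Z\in\DAN$ with norming function $a$, then Condition~\ref{cond:a} holds, $a_n=O_\Pr(V_n)$ and $Y_J\in\DAN$.
\item In the PWM case, $Y_J\in\DAN$ implies $Z\in\DAN$.
\end{enumerate}
\end{prop}

\begin{proof}
Integration by parts in~\eqref{eq:y} gives $y_J(u)-y_J(v)=\int_{[v,u)}J\,\dd Q$ for $v<u$, and likewise for $\nu$. As $Q$ is strictly increasing and $J$ is continuous and not identically zero, $Y_J$ is nondegenerate. So is $Y_\nu$. In particular,
\begin{equation}\label{eq:Vn}
V_n^2/n\to\Var(Y_J)\in(0,\infty]\quad\text{almost surely.}
\end{equation}
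By~\eqref{eq:deriv},
\begin{equation}\label{eq:ybound}
|y_\nu(u)|\le z(u)+C\Big|\int_{1/2}^uG\Big|\le z(u)+C\Big|\int_{1/2}^u\frac{z(v)}{\bar v}\,\dd v\Big| .
\end{equation}
By the integral form of the dual Hardy inequality, $y_\nu$ is square integrable near every endpoint that is not heavy. Near a heavy endpoint $e$, choose $u_0$ such that, between $u_0$ and $e$, $J$ has constant sign, $|J|\ge cw$, and $w$ is nonincreasing towards $e$. For $u$ in this range, let $D(u)$ be the integral of $w\,\dd Q$ over the half-open interval between $u_0$ and $u$. Then
\begin{gather*}
|y_J(u)-y_J(u_0)|\ge cD(u),\qquad|y_\nu(u)-y_\nu(u_0)|\le D(u),\\
D(u)\ge w(u)|Q(u)-Q(u_0)|\ge z(u)-C .
\end{gather*}
All these functions are bounded on compact subsets of $(0,1)$. Hence there is $\zeta\in L^2(0,1)$ such that
\begin{equation}\label{eq:dom}
z+|y_\nu|\le C|y_J|+\zeta .
\end{equation}
This proves (ii). Since $Y_J$ is integrable, it also gives $V_n(Y_\nu)^2\le CV_n^2+O_\Pr(n)$, which proves (i) in view of~\eqref{eq:Vn}.

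(iii) We claim that $z(u)=o\{a(1/\bar u)\}$ as $\bar u\to0$. This is clear near an endpoint at which $Q$ is bounded. Otherwise,~\eqref{eq:doubling} gives $\Pr\{|Z|\ge cz(u)\}\ge\bar u/2$, and the claim follows from~\eqref{eq:norming}. Condition~\ref{cond:a} then holds by~\eqref{eq:deriv}. If $\Ex(Z^2)<\infty$, the other two assertions follow from (ii) and~\eqref{eq:Vn}. If not, then $a_n^2/n\to\infty$, and~\eqref{eq:norming} and~\eqref{eq:dom} give
\[
\sum_{i=1}^ny_J(U_i)^2\ge\{c+o_\Pr(1)\}a_n^2 .
\]
The left-hand side is $V_n^2+O_\Pr(n)$, so $a_n=O_\Pr(V_n)$. By~\eqref{eq:ybound} and~\eqref{eq:kar1}, $\sup_{I_n(\delta)}|y_J|=o(a_n)$ for every $\delta$. Hence $\max_{i\le n}|y_J(U_i)|=o_\Pr(a_n)$, and $Y_J\in\DAN$ by~\eqref{eq:obrien}.

(iv) By (ii), we may assume that $\Ex(Y_J^2)=\infty$. Let $a$ now be the norming function of $Y_J$, so that $a_n^2/n\to\infty$. In the PWM case, $G$ is integrable, and~\eqref{eq:ybound} gives $|y_J|\le C(z+1)$. Thus $\sum_iz(U_i)^2\ge\{c+o_\Pr(1)\}a_n^2$. On the other hand, $\max_{i\le n}z(U_i)=o_\Pr(a_n)$ by~\eqref{eq:dom}. We conclude by~\eqref{eq:obrien}.
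\end{proof}

\begin{prop}\label{prop:red}
Assume Conditions~\ref{cond:basic} and~\ref{cond:nd} and, in the GPWM case only, that $Z\in\DAN$. Then $\sqrt nS_{g,n}$ and $\sqrt nT_{g,n}$ are both equal to $\CC_n(Y_J)+o_\Pr(V_n)$, and $\sqrt n\,\hat\sigma_{g,n}$ and $\sqrt n\,\check\sigma_{g,n}$ are both equal to $V_n\{1+o_\Pr(1)\}$.
\end{prop}

\begin{proof}
Condition~\ref{cond:a} holds for some function $a$ with $a_n=O_\Pr(V_n)$. For the GPWM, this is Proposition~\ref{prop:comp}~(iii). For the PWM, $\bar u|Q(u)|\to0$ because $Q$ is monotone and integrable, so we may take $a(x)=\sqrt x$ and use~\eqref{eq:Vn}.

As in \citet[Appendix~D]{KN17}, the second subsample is handled by reversing the order of the observations. Proposition~\ref{prop:lin}, applied to the sample and to its reversal, gives
\[
\bm\Delta_k:=\frac{k(n-k)}n(\hat{\bm\beta}_{1:k}-\hat{\bm\beta}_{k+1:n})=\sum_{i=1}^k\bm Y_i-\frac kn\sum_{i=1}^n\bm Y_i+o_\Pr(V_n),
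\]
uniformly in $1\le k<n$. By Propositions~\ref{prop:cusum} and~\ref{prop:comp}~(i), $\max_k|\bm\Delta_k|=O_\Pr(V_n)$.

Let $\eps>0$, and choose a closed ball $\mathcal B\subset\DD$ centered at $\bm\beta$ on which $|\nabla g-\nabla g(\bm\beta)|\le\eps$. By the almost sure consistency, there is $k_0\ge3$ such that, for every $n\ge2k_0$ and with probability at least $1-\eps$, $\hat{\bm\beta}_{1:k}\in\mathcal B$ for all $k\ge k_0$ and $\hat{\bm\beta}_{k+1:n}\in\mathcal B$ for all $k\le n-k_0$. On this event, for $k_0\le k\le n-k_0$, the indicator in $S_{g,n}$ equals one and
\[
\Big|\frac{k(n-k)}n\{g(\hat{\bm\beta}_{1:k})-g(\hat{\bm\beta}_{k+1:n})\}-\nabla g(\bm\beta)\cdot\bm\Delta_k\Big|\le\eps|\bm\Delta_k| .
\]
For $k<k_0$, the $k$th term in the maximum defining $\sqrt nS_{g,n}$ is at most
\[
k_0\Big\{\1(\hat{\bm\beta}_{1:k}\in\DD)|g(\hat{\bm\beta}_{1:k})|+\sup_{\mathcal B}|g|\Big\}=O_\Pr(1).
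\]
The $k$th term in $\CC_n(Y_J)$ is also $O_\Pr(1)$, and the case $k>n-k_0$ is symmetric. As $V_n\to\infty$ and $\eps$ is arbitrary, $\sqrt nS_{g,n}=\CC_n(Y_J)+o_\Pr(V_n)$.

With probability tending to one, $\sqrt n\,\hat\sigma_{g,n}=V_n\{\sum_l\partial_lg(\hat{\bm\beta}_{1:n})\hat Y_{\nu_l}\}$. Hence
\[
|\sqrt n\,\hat\sigma_{g,n}-V_n|\le\sum_{l=1}^3\Big\{|\partial_lg(\hat{\bm\beta}_{1:n})|\,V_n(\hat Y_{\nu_l}-Y_{\nu_l})+|\partial_lg(\hat{\bm\beta}_{1:n})-\partial_lg(\bm\beta)|\,V_n(Y_{\nu_l})\Big\},
\]
which is $o_\Pr(V_n)$ by Propositions~\ref{prop:pseudo}~(i) and~\ref{prop:comp}~(i). Since Proposition~\ref{prop:lin} also holds for the unbiased estimators, the same arguments apply to $T_{g,n}$ and $\check\sigma_{g,n}$.
\end{proof}

\begin{proof}[\bf Proofs of Propositions~\ref{prop:main} and~\ref{prop:stud}]
In the GPWM case with $Z\notin\DAN$, Proposition~\ref{prop:fail} and~\eqref{eq:Ktail} show that $(S_{g,n})$ is not tight and that $S_{g,n}/\hat\sigma_{g,n}$ does not converge in distribution to $K$.

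In all other cases, Proposition~\ref{prop:red} applies; recall that Condition~\ref{cond:nd} is void when $\Ex(Z^2)<\infty$. With $K_n=\CC_n(Y_J)/V_n=O_\Pr(1)$, it gives
\[
S_{g,n}=\frac{V_n}{\sqrt n}\{K_n+o_\Pr(1)\},\qquad\frac{S_{g,n}}{\hat\sigma_{g,n}}=K_n+o_\Pr(1),
\]
and the same expansions for $T_{g,n}$ and $T_{g,n}/\check\sigma_{g,n}$. The equivalence in Proposition~\ref{prop:stud} follows from Propositions~\ref{prop:cusum} and~\ref{prop:comp}~(iii)--(iv).

If $\Ex(Z^2)<\infty$, then $V_n/\sqrt n\to\sigma_g\in(0,\infty)$ almost surely and $K_n\leadsto K$. This gives Proposition~\ref{prop:main}~(i) and the consistency of the variance estimators. If $\Ex(Z^2)=\infty$, then $V_n/\sqrt n\to\infty$ almost surely by Proposition~\ref{prop:comp}~(ii), while $\liminf_n\Pr(K_n>1/4)>0$. This gives Proposition~\ref{prop:main}~(ii).
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gev}]
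Here $g_\xi(\bm\beta)=\xi$. The endpoint $0$ is never heavy, and $\Ex(Z^2)<\infty$ if $\xi\le0$. If $\xi>0$, then $z(u)\sim(\sigma/\xi)(1-u)^{\xi^*-1-\xi}$ as $u\to1$. Hence Condition~\ref{cond:basic} holds, $\Ex(Z^2)<\infty$ if and only if $\xi<\xi^*-1/2$, and $Z\in\DAN$ if and only if $\xi\le\xi^*-1/2$. As $\xi^*-1/2\ge\xi^*/2$, Condition~\ref{cond:nd} holds by Proposition~\ref{prop:nd}~(i) and~(iii). The table now follows from Propositions~\ref{prop:main} and~\ref{prop:stud}.

For the GPWM with $\xi>3/2$, both $z(1-1/n)^2$ and $nA(1/n)$ are of exact order $n^{2\xi-2}$. Thus~\eqref{eq:seq} holds with $u=1-1/n$ for all large $n$, and the argument of Appendix~\ref{app:fail} applies along the full sequence.
\end{proof}

\end{document}
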